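# The Landing Algorithm Is Optimal on Random Landscapes with Orthogonality Constraints, and Its Riemannian Counterparts Are Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** The landing algorithm minimizes a function over the Stiefel manifold without keeping its iterates on the manifold. It was designed to avoid retractions, and it reaches critical points at the same rate as Riemannian gradient descent. We show that infeasibility can also improve the value that is reached. We consider rotation-invariant Gaussian polynomials, without linear term, of an $n\times p$ matrix, with $p$ fixed and $n$ large. With a deterministic schedule for its attraction term and a number of steps independent of $n$, stochastic landing attains the best value available to any algorithm that depends on the cost in a Lipschitz way. We give a formula for this value. For isotropic costs no schedule is needed, and landing remains within a factor $\sqrt2$ of this benchmark for every $p\le n$. Riemannian gradient descent can be worse than landing by an arbitrarily large factor, whatever its step sizes, noise and momentum.

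## 1 Introduction

Given a smooth function $f$ of an $n\times p$ matrix, we study the problem
$$
\min f(X)\quad\text{subject to}\quad X\in\mathrm{St}(p,n)=\{X\in\mathbb R^{n\times p}: X^\top X=I_p\}.
$$
Riemannian methods solve it by returning to the manifold after every step. The landing algorithm (Ablin and Peyré, 2022; Ablin, Vary, Gao and Absil, 2024) steps against the field
$$
\Lambda(X)=\mathrm{skew}(\nabla f(X)X^\top)X+\lambda X(X^\top X-I_p),
$$
and satisfies the constraint only in the limit. Ablin et al. (2024) proved that it finds critical points at the same rate as its Riemannian counterparts.

The problem is nonconvex, so equal rates leave a basic question open: does giving up feasibility lead to worse solutions, or to better ones? We answer it on the standard average-case model, in which $f$ is a Gaussian polynomial with covariance $\mathbb E f(X)f(Y)=\xi(X^\top Y)/n$. The answer involves the number
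$$
\mathrm{ALG}(\xi)=\sup_Q\int\big\|\dot Q^{1/2}\,\big(\xi''(Q)[\dot Q]\big)^{1/2}\big\|_*\,dt,\tag{1}
$$
where $Q(t)$ ranges over increasing paths of symmetric matrices from $0$ to $I_p$. The paper is organized as follows.

- In Section 2, we bound the final value of landing for an arbitrary smooth cost (Theorem 2). The bound rests on the orthogonality of the two terms of $\Lambda$.
- In Section 3, we introduce the random model and describe its Hessian at all points simultaneously.
- In Section 4, we prove that landing attains $-\mathrm{ALG}(\xi)$ (Theorem 8) and that no stable algorithm does better (Theorem 9). We then give normalized models on which Riemannian gradient methods stay above $-3$, while landing goes below any prescribed constant (Theorem 10). Finally, we let $p$ grow with $n$ (Theorem 11).

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms, and $\mathbb B=\{X:\|X\|_{\rm op}\le2\}$. Monotonicity of symmetric matrices refers to the order $\preceq$. We set $\mathrm{skew}(M)=\frac12(M-M^\top)$ and $\mathrm{sym}(M)=\frac12(M+M^\top)$. The operator $B\otimes\Gamma$ maps $V\in\mathbb R^{n\times p}$ to $\Gamma VB^\top$. The partial trace is the linear map with $\mathrm{Tr}_n(B\otimes\Gamma)=(\operatorname{tr}\Gamma)B$. "With high probability" means with probability tending to one as $n\to\infty$.

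### 1.1 Prior Work on Infeasible Methods

Gao et al. (2022) interpreted the first term of $\Lambda$ as a Riemannian gradient on the level sets of $X^\top X$. Landing has since been extended to general constraints (Schechtman et al., 2023; Goyens and Feppon, 2026), to second-order steps (Xiong et al., 2026) and to sketched iterations (Goyens et al., 2026). These works concern stationarity, local convergence and the cost of a step.

### 1.2 Prior Work on Random Landscapes

For $p=1$, our model is the mixed spherical spin glass. Subag (2021) reached the value $\int_0^1\sqrt{\xi''}$ by moving outward from the origin along extreme eigenvectors of the Hessian. Huang and Sellke (2021, 2023a,b) proved that this value is optimal among Lipschitz algorithms, and treated products of spheres using approximate message passing. When $\xi$ depends only on the diagonal of its argument, (1) is their formula for species of equal size. They also observed numerically that the best path may break the symmetry between species.

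Sellke (2023) proved that Langevin dynamics on the sphere attains the threshold when $f$ is homogeneous. This is not expected for general mixtures (Folena et al., 2020). Yamamura et al. (2024) study, by methods of statistical physics, an annealed gradient flow that grows Ising spins from the origin.

We borrow several ideas. Collecting curvature on the way out from the origin, and controlling the Hessian uniformly, are due to Subag (2021). Our treatment of saddle points follows Jin et al. (2021) and Sellke (2023). The Doob martingale of an algorithm appears in Huang, Sellke and Sun (2026). Lemma 5 is a form of a formula of Lehner (1999). Our contributions are the optimality of the landing iteration, the matrix formula (1), and the unbounded separation from Riemannian methods.

## 2 Geometry of the Landing Field and the Value It Reaches

In this section, $f$ is deterministic. The proofs of all results are in the appendix.

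### 2.1 Leaves and Multipliers

The level sets of $X^\top X$ are called *leaves*. The tangent space to the leaf through a full-rank $X$ is $\mathcal T_X=\{V:\mathrm{sym}(X^\top V)=0\}$. For $a\ge1$, define
$$
P_X(G)=\mathrm{skew}(GX^\top)X,\qquad \gamma(X)=\|\mathrm{skew}(\nabla f(X)X^\top)\|,\qquad \mathcal D_a=\{X:\tfrac1{2a}I\preceq X^\top X\preceq2I\}.
$$

**Lemma 1.** *For $X\in\mathcal D_a$, the operator $P_X$ is symmetric, with kernel $\{XS:S=S^\top\}$ and range $\mathcal T_X$. Its nonzero eigenvalues lie in $[1/(4a),2]$. Moreover, $\langle\nabla f(X),P_X\nabla f(X)\rangle=\gamma(X)^2$.*

The *multiplier* $S(X)$ is the symmetric matrix for which $\nabla f(X)+XS(X)\in\mathcal T_X$. The Hessian of the corresponding Lagrangian is
$$
H(X)=\nabla^2f(X)+S(X)\otimes I_n .
$$
We call $X$ an *$(\alpha,\delta)$-minimizer* if $\gamma(X)\le\delta$ and the quadratic form $H(X)$, restricted to $\mathcal T_X$, has fewer than $\alpha n$ eigenvalues at or below $-\delta$.

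The mechanism behind our results is as follows. The first term of $\Lambda$ is tangent to the leaves, so along the landing flow $Q=X^\top X$ evolves independently of $f$. When $\lambda$ is small, $X$ has time to approach a local minimizer on each leaf. There, $df=-\frac12\langle S,dQ\rangle$, and $S$ must be large enough to offset the negative curvature of $f$. Moving outward therefore converts negative curvature into a decrease of $f$. A feasible method has $dQ=0$ and collects nothing from this term.

### 2.2 A Bound on the Final Value

We allow the target $I_p$ in the attraction term to vary with time. A *schedule* is a pair of symmetric $p\times p$ paths $(\Theta,Q)$ on $[0,t_1]$ such that $0\prec Q\preceq I$ and
$$
\dot Q=b(t,Q):=Q\Theta(t)+\Theta(t)Q-2Q^2 .
$$
It has *size* $a\ge1$ if $t_1$, $\|Q^{-1}\|_{\rm op}$, $\|\Theta\|_{\rm op}$ and the Lipschitz constant of $\Theta$ are at most $a$.

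Put $h=\eta\lambda$ and $K=\lfloor t_1/h\rfloor$. From a deterministic $X_0$ with $X_0^\top X_0=Q(0)$, we iterate
$$
X_{k+1}=X_k-\eta\Big[P_{X_k}\big(\nabla f(X_k)+\sqrt h\,W_k\big)+\lambda X_k\big(X_k^\top X_k-\Theta(kh)\big)\Big],\qquad 0\le k<K.\tag{2}
$$
The matrices $W_k$ have independent $N(0,1/n)$ entries. For $\Theta\equiv I$, this is the stochastic landing iteration of Ablin et al. (2024), with constant parameters and small Gaussian gradient noise. We call this case *plain landing*.

**Theorem 2.** *Fix a schedule of size $a$, numbers $\alpha,\delta,\varepsilon\in(0,1)$, and $L\ge1$. Let $f$ and its first three derivatives be bounded by $L$ on $\mathbb B$. Let $v:[0,t_1]\to[-L,L]$ be continuous, and assume that*
$$
\tfrac12\langle S(X),\dot Q(t)\rangle\ge v(t)\tag{3}
$$
*for every $t$ and every $(\alpha,\delta)$-minimizer $X\in\mathcal D_a$ with $\|X^\top X-Q(t)\|\le\delta$.*

*There are $c(a)>0$ and an absolute constant $c_0$ with the following property. If $0<\eta\le c(a)(\alpha\delta\varepsilon/(pL))^{c_0}$ and $0<\lambda\le\eta^{20}$, then with probability at least $1-2Ke^{-\alpha n/16}$, the iterates (2) stay in $\mathcal D_a$ and*
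$$
\|X_K^\top X_K-Q(t_1)\|\le\varepsilon,\qquad f(X_K)\le f(X_0)-\int_0^{t_1}v(t)\,dt+\varepsilon .
$$

## 3 Random Landscapes and Their Threshold

### 3.1 The Model

Fix $p$ and finitely many tensors $c_r\in(\mathbb R^p)^{\otimes k_r}$ of orders $k_r\ge2$. Let the tensors $G_r\in(\mathbb R^n)^{\otimes k_r}$ have independent standard Gaussian entries. We set
$$
f(X)=\frac1{\sqrt n}\sum_r\langle G_r,X^{\otimes k_r}c_r\rangle,\qquad \xi(R)=\sum_r\langle c_r,R^{\otimes k_r}c_r\rangle .\tag{4}
$$
Then $\mathbb E f(X)f(Y)=\xi(X^\top Y)/n$. This class contains eigenspace and orthogonal tensor approximation problems with Gaussian data, and sums of independent such costs.

For symmetric $Q$, let $\xi'(Q)$ be the gradient of $\xi$, and let $\xi''(Q)[D]$ be the derivative of $\xi'$ in the direction $D$. Tensor products of positive semidefinite matrices are positive semidefinite. Hence, for $Q,D\succeq0$,
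$$
\xi'(Q)\text{ and }\xi''(Q)[D]\text{ are positive semidefinite and nondecreasing in }Q\text{ and }D,\qquad \xi'(0)=0.\tag{5}
$$

The *fidelity* of $D,E\succeq0$ is $\mathsf F(D,E)=\|D^{1/2}E^{1/2}\|_*$. The following properties are classical; see Bhatia et al. (2019).

**Lemma 3.** *We have*
$$
\mathsf F(D,E)=\tfrac12\inf_{Z\succ0}\big(\langle Z^{-1},D\rangle+\langle Z,E\rangle\big)=\max\{\operatorname{tr}(UE):UEU^\top\preceq D\}.\tag{6}
$$
*The function $\mathsf F$ is continuous, nondecreasing and superadditive in $(D,E)$. For $s,s'\ge0$ and $E'\succeq0$,*
$$
\mathsf F(sD,s'E)=\sqrt{ss'}\,\mathsf F(D,E),\qquad \mathsf F(D,E+E')\le\mathsf F(D,E)+\sqrt{\operatorname{tr}D\operatorname{tr}E'}.
$$

For a piecewise smooth increasing path, let $\mathcal I[Q]=\int\mathsf F(\dot Q,\xi''(Q)[\dot Q])\,dt$. Then $\mathrm{ALG}(\xi)$ is the supremum of $\mathcal I$ over such paths from $0$ to $I$.

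The model is *isotropic* if $\xi(R)=\zeta(\operatorname{tr}R/p)/p$, where $\zeta\ne0$ is a polynomial with nonnegative coefficients and $\zeta(0)=\zeta'(0)=0$. With $q=\operatorname{tr}Q/p$, the integrand is then at most $\dot q\sqrt{\zeta''(q)}$ by Cauchy–Schwarz. Equality holds when $\dot Q$ is a multiple of $I$. Thus $\mathrm{ALG}(\xi)=\int_0^1\sqrt{\zeta''}$ for isotropic models.

The next result says that nothing is gained by revealing the cost gradually, with a fraction $\tau$ of its variance available at time $\tau$. The diagonal case follows from Huang and Sellke (2023a, Theorem 3).

**Proposition 4.** *For every Lipschitz increasing path $Q$ on $[0,1]$ with $0\preceq Q\preceq I$,*
$$
\int_0^1\mathsf F\Big(\dot Q(\tau),\frac{d}{d\tau}\big[\tau\xi'(Q(\tau))\big]\Big)d\tau\le\mathrm{ALG}(\xi).
$$

### 3.2 The Hessian and the Multiplier

For $Q\succeq0$, the second derivative of $\xi$ has the form
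$$
\mathrm D^2\xi(Q)[R,R']=\sum_\beta\operatorname{tr}(B_\beta^\top RB_\beta R'^\top),\qquad \xi''(Q)[Z]=\sum_\beta B_\beta^\top ZB_\beta.\tag{7}
$$
Here a *letter* $\beta$ consists of an index $r$, an ordered pair of distinct slots of $c_r$, and values for the indices in the other slots. The $p\times p$ matrix $B_\beta$ is the corresponding slice of $c_r$, after $Q^{1/2}$ has been applied in the other slots. It is continuous in $Q$. Reversing the pair gives a letter $\bar\beta$ with $B_{\bar\beta}=B_\beta^\top$.

Let $\mathcal F$ be the Hilbert space whose orthonormal basis is the set of finite words in these letters. Let $\ell_\beta$ add $\beta$ at the start of a word. Let $\iota:\mathbb R^p\to\mathbb R^p\otimes\mathcal F$ tensor a vector with the empty word. We define
$$
\mathfrak a=\sum_\beta B_\beta\otimes\ell_\beta,\qquad \mathfrak h(Q)=\mathfrak a+\mathfrak a^*=\sum_\beta B_\beta\otimes(\ell_\beta+\ell_{\bar\beta}^*),
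$$
and let $p\times p$ matrices act on the first factor.

**Lemma 5.** *Let $S$ be symmetric, $\delta>0$, and $\mathfrak k=\mathfrak h(Q)+S$.*

1. *If $S=Z^{-1}+\xi''(Q)[Z]+\delta I$ with $Z\succ0$, then $\mathfrak k\succeq\delta$ and $\iota^*\mathfrak k^{-1}\iota\preceq Z$.*
2. *If $\mathfrak k\succeq\delta$, then $S=Z^{-1}+\xi''(Q)[Z]$ for some $Z\succ0$.*
3. *If $\varphi\ge0$ is continuous and $\varphi(\mathfrak k)\ne0$, then $\operatorname{tr}\iota^*\varphi(\mathfrak k)\iota>0$.*

The operator $\mathfrak h$ describes the Hessian everywhere, including at points that depend on $f$.

**Lemma 6.** *For every Lipschitz $\varphi:\mathbb R\to\mathbb R$ and every $s>0$, in probability,*
$$
\sup_{X\in\mathbb B,\ S=S^\top,\ \|S\|\le s}\Big\|\frac1n\mathrm{Tr}_n\,\varphi\big(\nabla^2f(X)+S\otimes I_n\big)-\iota^*\varphi\big(\mathfrak h(X^\top X)+S\big)\iota\Big\|\to0 .
$$

Together, these lemmas provide hypothesis (3).

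**Proposition 7.** *For all $a\ge1$ and $\varepsilon>0$, there is $\delta>0$ such that, with high probability, every $(\delta,\delta)$-minimizer $X\in\mathcal D_a$ satisfies*
$$
\tfrac12\langle S(X),D\rangle\ge\mathsf F\big(D,\xi''(X^\top X)[D]\big)-\varepsilon\operatorname{tr}D\qquad\text{for all }D\succeq0 .
$$

## 4 The Landing Algorithm and Its Optimality Properties

### 4.1 Landing Attains the Threshold

**Theorem 8.** *Consider the model (4), and let $\varepsilon>0$.*

1. *For every smooth schedule with $\dot Q\succeq0$, there are $\eta$ and $\lambda$, independent of $n$, such that with high probability $\|X_K^\top X_K-Q(t_1)\|\le\varepsilon$ and $f(X_K)\le-\mathcal I[Q]+\varepsilon$.*
2. *There are a schedule and parameters $\eta,\lambda$, depending only on $\xi$ and $\varepsilon$, such that with high probability*
$$
\|X_K^\top X_K-I\|\le\varepsilon,\qquad f(X_K)\le-\mathrm{ALG}(\xi)+\varepsilon .
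$$
3. *If the model is isotropic, the conclusion of part 2 holds for plain landing started from a small multiple of any point of $\mathrm{St}(p,n)$.*

### 4.2 No Stable Algorithm Does Better

Let the vector $g$ collect the entries of the $G_r$ and finitely many further independent standard Gaussians, which serve as a random seed. Following Huang and Sellke (2021), we call a sequence of maps $\mathcal A_n:g\mapsto X$ *stable* if there are a constant $L$ and sets $\mathcal G_n$ of probability tending to one such that
$$
\|\mathcal A_n(g)\|_{\rm op}\le1,\qquad\|\mathcal A_n(g)-\mathcal A_n(g')\|\le\frac L{\sqrt n}\|g-g'\|\qquad(g,g'\in\mathcal G_n).
$$
On a set of high probability, $\nabla f(X)$ is Lipschitz in $(X,g/\sqrt n)$ for $X\in\mathbb B$, uniformly in $n$. Any method that makes a bounded number of Lipschitz updates from gradients and Gaussian noise is therefore stable. In particular, so is (2) followed by one projection $\mathrm{Proj}(X)=X(X^\top X)^{-1/2}$.

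**Theorem 9.** *For every stable algorithm and every $\varepsilon>0$, with high probability,*
$$
f(\mathcal A_n(g))\ge-\mathrm{ALG}(\xi)-\varepsilon .
$$

Thus $-\mathrm{ALG}(\xi)$ is the exact limit of stable algorithms, and landing attains it.

### 4.3 Comparison to Riemannian Methods

The Riemannian counterpart of (2), with momentum allowed, is
$$
V_{k+1}=\mu_kV_k+\nabla f(X_k)+\sigma_kW_k,\qquad X_{k+1}=\mathrm{Proj}\big(X_k-\eta_kP_{X_k}V_{k+1}\big).\tag{8}
$$
It starts from $V_0=0$ and from a point $X_0\in\mathrm{St}(p,n)$ independent of $f$ and of the noise.

**Theorem 10.** *For every integer $m\ge1$, there is a model (4) with $p=2$ and $\xi(I)=1$ that has the following properties.*

1. *For any number of steps $K$ and any coefficients $\eta_k,\sigma_k,\mu_k$, all independent of $n$, iteration (8) satisfies $f(X_K)\ge-3$ with high probability.*
2. *For every $\varepsilon>0$, plain landing with $X_0^\top X_0=\mathrm{diag}(1,\frac12)$ and suitable parameters independent of $n$ satisfies, with high probability,*
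$$
\|X_K^\top X_K-I\|\le\varepsilon,\qquad f(X_K)\le-\sqrt m/10 .
$$

The starting point in part 2 lies in the safe region $\|X^\top X-I\|\le\frac12$ used in the experiments of Ablin et al. (2024). Part 1 holds for every stable algorithm that is equivariant under signed permutations of the columns. A feasible starting point cannot break this symmetry, because all points of the manifold are equivalent under rotations of $\mathbb R^n$. An infeasible one can.

### 4.4 Many Columns and the Orthogonal Group

For isotropic costs, $p$ may grow with $n$. Explicitly, $f(X)=F(X/\sqrt p)$, where $F$ is the one-column model on $\mathbb R^{np}$ with covariance $\zeta(\langle x,y\rangle)/(np)$.

**Theorem 11.** *Fix $\zeta$ and $\varepsilon>0$, and let $p=p(n)\le n$. With high probability, plain landing with suitable parameters reaches a point with*
$$
\|X_K^\top X_K-I\|_{\rm op}\le\varepsilon,\qquad f(X_K)\le-\sqrt{1-\frac{p+1}{2n}}\int_0^1\sqrt{\zeta''(q)}\,dq+\varepsilon ,
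$$
*after $K\le C(\zeta,\varepsilon)\,p^{c}$ steps, where $c$ is an absolute constant. Every stable algorithm stays above $-\int_0^1\sqrt{\zeta''}-\varepsilon$ with high probability.*

The two bounds agree when $p=o(n)$. On the orthogonal group, they differ by a factor tending to $\sqrt2$. We do not claim that landing is itself stable when $p$ grows.

### 4.5 Computational Cost

If $G$ is the noisy gradient and $Q=X^\top X$, the direction in (2) is $\frac12GQ+X\big(\lambda(Q-\Theta)-\frac12G^\top X\big)$. A step therefore costs one gradient and four matrix products, with or without a schedule. The schedule depends on $\xi$ and the accuracy, not on the realization of $f$. We have not optimized the exponent $20$ in Theorem 2, and our iteration counts are not meant as practical prescriptions.

## Conclusion

On the Gaussian landscapes (4), landing attains the best value available to stable algorithms, while Riemannian gradient methods can miss it by any factor. Infeasibility can thus improve the solution as well as the cost of a step. We have not treated costs with a linear term or the iteration without noise. The exact threshold for $p$ proportional to $n$ is also left open.

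## Appendix A. Proofs

We use two standard facts throughout.

- A Lipschitz function $\varphi$, applied to symmetric matrices, is Lipschitz for the Frobenius norm with the same constant.
- For a standard Gaussian tensor $G$ of fixed order $k$, the supremum of $n^{-1/2}\langle G,x_1\otimes\dots\otimes x_k\rangle$ over unit vectors has moments bounded uniformly in $n$. It is at most a constant with probability $1-e^{-cn}$.

We call the event that the latter bound holds for all $G_r$ the *good event*. On it, $f$ and its first three derivatives are bounded on $\mathbb B$, uniformly in $n$.

### A.1 Proof of Lemma 1

We have $\langle G',P_XG\rangle=\langle\mathrm{skew}(G'X^\top),\mathrm{skew}(GX^\top)\rangle$, which gives symmetry and the last claim. Choose bases in which $X$ is diagonal, with singular values $s_j$. An entry $G_{ij}$ with $i>p$ is multiplied by $s_j^2/2$, and the entries $G_{ii}$ are sent to zero. For $i<j\le p$, the pair $(G_{ij},G_{ji})$ is multiplied by
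$$
\frac12\begin{pmatrix}s_j^2&-s_is_j\\-s_is_j&s_i^2\end{pmatrix},
$$
whose eigenvalues are $0$ and $(s_i^2+s_j^2)/2$. The kernel thus has dimension $p(p+1)/2$. It contains every $XS$ with $S$ symmetric, so it equals this set. The orthogonal complement of this set is $\mathcal T_X$. ∎

### A.2 Proof of Theorem 2

In this proof, $C$ denotes a quantity bounded by a function of $a$ times an absolute power of $pL$. Every smallness condition on $\eta$ below has the form required in the statement.

Write $Q_k=X_k^\top X_k$, $\gamma_k=\gamma(X_k)$, $S_k=S(X_k)$, $b_k=b(kh,Q_k)$ and $r_k=\nabla f(X_k)+X_kS_k$. The multiplier solves the Lyapunov equation
$$
X^\top XS+SX^\top X=-2\,\mathrm{sym}(X^\top\nabla f(X)),
$$
so it is bounded by $C$ and $C$-Lipschitz on $\mathcal D_a$. By Lemma 1, $\|r_k\|\le C\gamma_k$ when $X_k\in\mathcal D_a$. Outside an event of probability $Ke^{-np/2}$, all $W_k$ satisfy $\|W_k\|\le2\sqrt p$. The pathwise estimates below assume these bounds.

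**Control of the Gram matrix.** Let $X_k\in\mathcal D_a$ and $\Delta_k=X_{k+1}-X_k$. Since $\lambda\le\sqrt h$, we have $\|\Delta_k\|\le C\eta(\gamma_k+\sqrt h)$, and so $X_{k+1}\in\mathbb B$. Substituting $\nabla f(X_k)=r_k-X_kS_k$ in the inner product with the attraction term gives
$$
\langle\nabla f(X_k),\Delta_k\rangle\le-\eta\gamma_k^2-\tfrac h2\langle S_k,b_k\rangle+C\eta\sqrt h\,\gamma_k .
$$
By smoothness and Young's inequality, for small $\eta$,
$$
f(X_{k+1})-f(X_k)\le-\tfrac\eta2\gamma_k^2-\tfrac h2\langle S_k,b_k\rangle+C\eta h.\tag{9}
$$
Since the range of $P_{X_k}$ is $\mathcal T_{X_k}$, we also have
$$
Q_{k+1}=Q_k+hb_k+\Delta_k^\top\Delta_k .
$$

Suppose that $X_0,\dots,X_{k-1}\in\mathcal D_a$, with $k\le K$. Summing (9) gives $\sum_{j<k}\eta\gamma_j^2\le C$, and hence $\sum_{j<k}\|\Delta_j\|^2\le C\eta$. On $\{0\preceq Q\preceq2I\}$, the Lipschitz constant of $b(t,\cdot)$ depends only on $a$. The discrete Gronwall inequality therefore yields
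$$
\|Q_k-Q(kh)\|\le C\eta.\tag{10}
$$
For small $\eta$, this implies $X_k\in\mathcal D_a$. By induction, (9) and (10) hold throughout the run.

**Decrease over a block.** Let $T=\lceil\eta^{-2}\rceil$ and $\rho=T\sqrt\lambda\le2\eta^8$. Split the run into blocks of $T$ steps. For a block starting at $k$, we aim to prove
$$
f(X_{k+T})-f(X_k)\le-\int_{kh}^{(k+T)h}v(t)\,dt+C\eta Th.\tag{11}
$$
Let $A\le C$ be a bound on $L+\frac12|\langle S_j,b_j\rangle|$. If $\sum_j\gamma_j^2\ge2AT\lambda$ over the block, then (11) follows directly from (9).

Otherwise, call the block *quiet*. In a quiet block, $\gamma_j\le C\rho$ for $k\le j<k+T$. By Cauchy–Schwarz, $\|X_j-X_k\|\le C\rho$ for $k\le j\le k+T$. Together with (10), this shows that for all steps $j$ and times $t$ of the block,
$$
\gamma_k\le\delta,\qquad\|Q_k-Q(t)\|\le\delta,\qquad|\langle S_j,b_j\rangle-\langle S_k,\dot Q(t)\rangle|\le C\eta .
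$$
If $X_k$ is an $(\alpha,\delta)$-minimizer, then (3) and (9) give (11).

**Quiet blocks rarely start at saddles.** In the remaining case, the block is quiet and $H=H(X_k)$ has at least $d=\lceil\alpha n\rceil$ eigenvalues at or below $-\delta$ on $\mathcal T=\mathcal T_{X_k}$.

Let $P=P_{X_k}$ and $Z_j=X_{k+j}-X_k$. Since $P_Y(YS_k)=0$ for every $Y$, we may replace $\nabla f(Y)$ by $\nabla f(Y)+YS_k$ in (2). A Taylor expansion at $X_k$ then gives
$$
Z_{j+1}=Z_j-\eta P\big(r_k+HZ_j+\sqrt h\,W_{k+j}\big)+e_j,\qquad\|e_j\|\le C\rho^2 .
$$
In particular, the component of $Z_j$ orthogonal to $\mathcal T$ has norm at most $CT\rho^2$. Let $y_j$ be $P^{-1/2}$ applied to the component in $\mathcal T$, and let $M=P^{1/2}HP^{1/2}$. Then $y_0=0$, $\|y_T\|\le C\rho$, and
$$
y_{j+1}=(I-\eta M)y_j-\eta P^{1/2}\big(r_k+\sqrt h\,W_{k+j}\big)+e_j',\qquad\|e'_j\|\le CT\rho^2 .
$$

By Lemma 1 and the min–max principle, the $d$ lowest eigenvalues of $M$ are at most $-\delta/(4a)$. Let $\Pi$ project onto the span of corresponding eigenvectors, which lies in $\mathcal T$. On this span, $R=(I-\eta M)^{-1}$ has norm at most $(1+\eta\delta/(4a))^{-1}$. Solving the recursion,
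$$
R^{T-1}\Pi y_T=\sum_{j=0}^{T-1}R^j\Pi\Big(e'_j-\eta P^{1/2}\big(r_k+\sqrt h\,W_{k+j}\big)\Big).
$$
Define
$$
z=h^{-1/2}\sum_{j=0}^{T-1}R^j\Pi P^{1/2}r_k+\sum_{j=1}^{T-1}R^j\Pi P^{1/2}W_{k+j}.
$$
Dividing by $\eta\sqrt h$, we obtain, for $\eta\le\delta^2$,
$$
\|\Pi P^{1/2}W_k+z\|\le C\eta^{-3/2}\Big(T\big(1+\tfrac{\eta\delta}{4a}\big)^{1-T}+T^4\sqrt\lambda\Big)\le C\sqrt\eta .
$$
For small $\eta$, the right side is at most $\sqrt{\alpha/(8a)}$.

The objects $\Pi$, $P$ and $z$ are functions of $X_k$ and $W_{k+1},\dots,W_{k+T-1}$, which are independent of $W_k$. Conditionally on these variables, $\Pi P^{1/2}W_k$ is a centered Gaussian vector in dimension $d$ with covariance at least $I/(4an)$. By Anderson's inequality, the probability that $\|\Pi P^{1/2}W_k+z\|^2\le\alpha/(8a)$ is at most $\mathbb P(\chi^2_d\le d/2)\le e^{-d/16}$.

**Summation.** By a union bound, (11) holds for all blocks with the stated probability. By (9), the final incomplete block adds an error of at most $CTh$. The total error is at most $C\eta\le\varepsilon$, and (10) gives the bound on $X_K^\top X_K$. ∎

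### A.3 Proof of Lemma 3

If $UEU^\top\preceq D$ and $Z\succ0$, then
$$
0\le\|(Z^{-1/2}U-Z^{1/2})E^{1/2}\|^2\le\langle Z^{-1},D\rangle-2\operatorname{tr}(UE)+\langle Z,E\rangle .
$$
Choose an orthogonal $O$ with $\operatorname{tr}(D^{1/2}OE^{1/2})=\mathsf F(D,E)$. Then $U=D^{1/2}O(E^{1/2})^+$ is feasible and satisfies $\operatorname{tr}(UE)=\mathsf F(D,E)$.

For $D,E\succ0$, the positive solution of $ZEZ=D$ gives the value $\mathsf F(D,E)$ to the middle expression in (6). The general case follows by adding $sI$ to both matrices and letting $s\downarrow0$, since the infimum is monotone and $\mathsf F$ is continuous.

An infimum of nondecreasing linear functions is nondecreasing and superadditive, and the scaling rule is clear. For the last inequality, note that $\mathsf F(D,E+E')=\|D^{1/2}[E^{1/2},E'^{1/2}]\|_*$, and apply the triangle and Cauchy–Schwarz inequalities. ∎

### A.4 Proof of Proposition 4

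For $0\preceq Q\preceq I$, let $\mathcal V(Q)$ be the supremum of $\mathcal I$ over increasing paths from $0$ to $Q$. Thus $\mathcal V(Q)\le\mathrm{ALG}(\xi)$. By (6), Lipschitz increasing paths satisfy
$$
\int_s^t\mathsf F(\dot Q,\dot E)\le\mathsf F\big(Q(t)-Q(s),E(t)-E(s)\big).\tag{12}
$$

**Chains.** A *chain* is a sequence $0=Q_0\preceq\dots\preceq Q_m\preceq I$. Writing $\Delta$ for forward differences, its *value* is $\sum_j\mathsf F(\Delta Q_j,\Delta\xi'(Q_j))$ and its *roughness* is $\sum_j(\operatorname{tr}\Delta Q_j)^{3/2}$. By (12), sampling a nearly optimal path gives a chain ending at $Q$ with value at least $\mathcal V(Q)-\varepsilon$ and roughness at most $\varepsilon$.

Conversely, by (5), $\Delta\xi'(Q_j)-\xi''(Q_j)[\Delta Q_j]$ is positive semidefinite. Its trace is at most $C(\operatorname{tr}\Delta Q_j)^2$. The segment from $Q_j$ to $Q_{j+1}$ has $\mathcal I\ge\mathsf F(\Delta Q_j,\xi''(Q_j)[\Delta Q_j])$. Hence Lemma 3 gives, for every chain,
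$$
\text{value}\le\mathcal V(Q_m)+C\cdot\text{roughness}.\tag{13}
$$

**One increment.** We claim that for $0\le\tau\le\tilde\tau\le1$ and $0\preceq Q\preceq Q+D\preceq I$,
$$
\sqrt\tau\,\mathcal V(Q)+\mathsf F\big(D,\tilde\tau\xi'(Q+D)-\tau\xi'(Q)\big)\le\sqrt{\tilde\tau}\,\mathcal V(Q+D)+C(\operatorname{tr}D)^{3/2}.\tag{14}
$$
The idea is to spread the increment $D$ over a whole chain leading to $Q$. For $A,R\succeq0$, set
$$
\Psi(A,R)=\tilde\tau\xi'(A+R)-\tau\xi'(A)=(\tilde\tau-\tau)\xi'(A+R)+\tau\int_0^1\xi''(A+sR)[R]\,ds .
$$
By (5), $\Psi$ is nondecreasing in both arguments and $\Psi(0,0)=0$. Let $U$ attain the maximum in (6) for the pair $(D,\Psi(Q,D))$. Take a chain $Q_0,\dots,Q_m=Q$ with value at least $\mathcal V(Q)-\varepsilon$ and roughness at most $\varepsilon$.

For each $j$, iterate the map $R\mapsto U\Psi(Q_j,R)U^\top$ starting from $0$. The iterates increase. They stay below $D$, because $U\Psi(Q_j,D)U^\top\preceq D$. They therefore converge to a fixed point $R_j$, and monotonicity gives $0=R_0\preceq\dots\preceq R_m\preceq D$.

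Put $Q_{m+1}=Q$, $R_{m+1}=D$ and $E_j=\Psi(Q_j,R_j)$. For $0\le j\le m$, we have $\Delta E_j\succeq0$ and $\Delta R_j\succeq U\Delta E_jU^\top$. The chain $\tilde Q_j=Q_j+R_j$ ends at $Q+D$ and satisfies $\tilde\tau\xi'(\tilde Q_j)=\tau\xi'(Q_j)+E_j$. By superadditivity and (6),
$$
\sqrt{\tilde\tau}\,\mathsf F\big(\Delta\tilde Q_j,\Delta\xi'(\tilde Q_j)\big)\ge\sqrt\tau\,\mathsf F\big(\Delta Q_j,\Delta\xi'(Q_j)\big)+\operatorname{tr}(U\Delta E_j).
$$
The last terms sum to $\mathsf F(D,\Psi(Q,D))$. The new chain has roughness at most $\sqrt2\,(\varepsilon+(\operatorname{tr}D)^{3/2})$. Applying (13) and letting $\varepsilon\to0$ proves (14).

**Summation.** Apply (14) to the increments of the given path over a uniform partition of $[0,1]$. The terms $\sqrt\tau\,\mathcal V(Q(\tau))$ telescope to $\mathcal V(Q(1))$. The sum of the errors tends to zero with the mesh, and (12) concludes the proof. ∎

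### A.5 Proof of Lemma 5

*Part 1.* We have $\mathfrak a^*Z\mathfrak a=\xi''(Q)[Z]$ and $\iota^*\mathfrak a=0$. Hence, for every vector $w$,
$$
\langle w,(\mathfrak k-\delta)w\rangle=\|Z^{-1/2}w+Z^{1/2}\mathfrak aw\|^2\ge\|Z^{-1/2}\iota^*w\|^2 .
$$
Thus $\mathfrak k\succeq\delta$. For $x\in\mathbb R^p$,
$$
\langle\iota x,\mathfrak k^{-1}\iota x\rangle=\sup_w\big(2\langle x,\iota^*w\rangle-\langle w,\mathfrak kw\rangle\big)\le\sup_y\big(2\langle x,y\rangle-\langle y,Z^{-1}y\rangle\big)=\langle x,Zx\rangle .
$$

*Part 2.* Let $r_\beta$ add $\beta$ at the end of a word. The space is the orthogonal sum of the range of $\iota$ and the ranges of the isometries $r_\beta$. The blocks of $\mathfrak k$ in this decomposition are
$$
\iota^*\mathfrak k\iota=S,\qquad r_\beta^*\mathfrak k\iota=\iota B_\beta,\qquad r_\beta^*\mathfrak k\,r_{\beta'}=\mathbf 1_{\beta=\beta'}\,\mathfrak k .
$$
For $Z=\iota^*\mathfrak k^{-1}\iota\succ0$, the Schur complement formula gives $Z^{-1}=S-\sum_\beta B_\beta^\top ZB_\beta$.

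*Part 3.* We have $[\ell_\beta,r_{\beta'}]=0$, and $[\ell_\beta^*,r_{\beta'}]$ is $\mathbf 1_{\beta=\beta'}$ times the projection on the empty word. It follows that the operators $r_\beta+r_{\bar\beta}^*$ commute with $\mathfrak k$, and hence with $\varphi(\mathfrak k)$. By induction on word length, their products applied to the range of $\iota$ span a dense subspace. If the trace vanished, then $\varphi(\mathfrak k)\iota=0$, and therefore $\varphi(\mathfrak k)=0$. ∎

### A.6 Proof of Lemma 6

**The law at a fixed point.** Fix $X$, let $Q=X^\top X$, and choose $X_\perp\in\mathrm{St}(n-p,n)$ with $X^\top X_\perp=0$. Let $\hat H$ be the form $\nabla^2f(X)$ restricted to matrices $X_\perp V$. Differentiating the covariance of $f$ gives
$$
\mathbb E\,\langle V,\hat HV'\rangle\langle U,\hat HU'\rangle=\tfrac1n\Big(\mathrm D^2\xi(Q)[V^\top U,V'^\top U']+\mathrm D^2\xi(Q)[V^\top U',V'^\top U]\Big).
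$$
By (7), $\hat H$ therefore has the law of $n^{-1/2}\sum_\beta B_\beta\otimes\Gamma_\beta$. Here the $\Gamma_\beta$ are square standard Gaussian matrices of size $n-p$, independent except that $\Gamma_{\bar\beta}=\Gamma_\beta^\top$.

**The mean.** By Wick's formula, $n^{-1-j/2}\,\mathbb E\operatorname{tr}(\Gamma_{\beta_1}\cdots\Gamma_{\beta_j})$ converges to the number of noncrossing pairings in which every pair has the form $\{\beta,\bar\beta\}$. This number is also the diagonal entry of $\prod_i(\ell_{\beta_i}+\ell^*_{\bar\beta_i})$ at the empty word. This is the asymptotic freeness of Gaussian matrices (Voiculescu, 1991). Thus, for polynomial $\varphi$, the statistic
$$
u(X,S)=n^{-1}\mathrm{Tr}_{n-p}\,\varphi(\hat H+S\otimes I)
$$
has mean $\iota^*\varphi(\mathfrak h(Q)+S)\iota+o(1)$, uniformly in $X$ and $S$. The norm $\|\hat H\|_{\rm op}$ has bounded moments and is bounded with probability $1-e^{-cn}$. Polynomial approximation therefore extends this to Lipschitz $\varphi$.

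**Uniformity.** Each entry of $u(X,S)$ is a $(C/n)$-Lipschitz function of the Gaussian entries. It deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-c\varepsilon^2n^2}$. This permits a union bound over a net of pairs $(X,S)$ of any fixed mesh, since such a net has $e^{O(n)}$ points.

On the good event, $\nabla^2f(X)$ differs from $\hat H\oplus0$ by an operator of rank at most $2p^2$ and bounded norm. The statistic in the lemma then differs from $u(X,S)$ by $O(n^{-1/2})$. On the same event, both terms in the lemma are uniformly continuous in $(X,S)$, uniformly in $n$. Letting the mesh tend to zero finishes the proof. ∎

### A.7 Proof of Proposition 7

On the good event, $\|S(X)\|\le s$ on $\mathcal D_a$, for a constant $s$. Let $\mathcal U$ be the set of symmetric pairs $(Q,S)$, with $0\preceq Q\preceq2I$ and $\|S\|\le s$, such that
$$
\tfrac12\langle S,D\rangle\le\mathsf F(D,\xi''(Q)[D])-\varepsilon
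$$
for some $D\succeq0$ of trace one. This set is compact.

For $(Q,S)\in\mathcal U$, the spectrum of $\mathfrak h(Q)+S$ meets $(-\infty,-\varepsilon]$. Otherwise, Lemma 5(2) would give $S+\varepsilon I=Z^{-1}+\xi''(Q)[Z]$. By (6) and the symmetry of second derivatives, we would obtain
$$
\tfrac12\langle S,D\rangle+\tfrac\varepsilon2=\tfrac12\langle Z^{-1},D\rangle+\tfrac12\langle Z,\xi''(Q)[D]\rangle\ge\mathsf F(D,\xi''(Q)[D]),
$$
a contradiction.

Let $\varphi:\mathbb R\to[0,1]$ be Lipschitz, equal to $1$ on $(-\infty,-\varepsilon]$ and to $0$ on $[-\varepsilon/2,\infty)$. By Lemma 5(3) and compactness, there is $\delta\in(0,\varepsilon/2)$ such that $\operatorname{tr}\iota^*\varphi(\mathfrak h(Q)+S)\iota\ge3\delta$ on $\mathcal U$.

By Lemma 6, with high probability, $H(X)$ has at least $2\delta n$ eigenvalues below $-\varepsilon/2$ whenever $(X^\top X,S(X))\in\mathcal U$. Restriction to $\mathcal T_X$ removes at most $p^2$ of them. For large $n$, no such $X$ is a $(\delta,\delta)$-minimizer. ∎

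### A.8 Proof of Theorem 8

*Part 1.* Decreasing $\delta$ shrinks the set of $(\delta,\delta)$-minimizers. Let $\varepsilon'>0$. By Proposition 7 and uniform continuity, there is $\delta>0$ such that, with high probability, (3) holds with $\alpha=\delta$ and
$$
v=\mathsf F(\dot Q,\xi''(Q)[\dot Q])-\varepsilon'\operatorname{tr}\dot Q .
$$
Apply Theorem 2 conditionally on $f$, on the good event. We have $\int v\ge\mathcal I[Q]-p\varepsilon'$, and $f(X_0)$ is centered with variance $O(1/n)$. This proves the claim.

*Part 2.* Take a nearly optimal path in (1). Make it smooth by a time change that is flat at its corners, which leaves $\mathcal I$ unchanged. Replace it by $\kappa I+(1-\kappa)Q$. By continuity, this changes $\mathcal I$ arbitrarily little for small $\kappa>0$. Let $\Theta$ be the symmetric solution of $Q\Theta+\Theta Q=\dot Q+2Q^2$, and apply part 1.

*Part 3.* For $\Theta\equiv I$ and $Q(0)=\kappa I$, we have $Q=qI$ with $\dot q=2q(1-q)$. Thus $\mathcal I[Q]=\int_\kappa^{q(t_1)}\sqrt{\zeta''}$. Take $\kappa$ small and $t_1$ large. ∎

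### A.9 Proof of Theorem 9

Extend $\mathcal A_n$ from $\mathcal G_n$ by Kirszbraun's theorem, and project the result onto the convex set $\{\|X\|_{\rm op}\le1\}$. We may therefore assume that $\mathcal A=\mathcal A_n$ satisfies both stability bounds everywhere.

Write $f_g(X)=n^{-1/2}\langle g,\Phi(X)\rangle$, where $\Phi$ is polynomial and $\langle\Phi(X),\Phi(Y)\rangle=\xi(X^\top Y)$. The function $g\mapsto f_g(\mathcal A(g))$ has gradient of norm at most $Cn^{-1/2}(1+\sup_{\mathbb B}\|\nabla f_g\|)$. By the Gaussian Poincaré inequality, its variance is $O(1/n)$. It remains to bound its mean.

**The martingale.** Let $g_\tau$ be a standard Brownian motion with $g_1=g$, and let $M_\tau=\mathbb E[\mathcal A(g)\mid g_\tau]$. This is an $(L/\sqrt n)$-Lipschitz function of $g_\tau$. Therefore $dM_\tau=\Sigma_\tau\,dg_\tau$, with $\|\Sigma_\tau\|_{\rm op}\le L/\sqrt n$ and $\|\Sigma_\tau\|^2\le L^2p$.

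The path $Q_n(\tau)=\mathbb E\,M_\tau^\top M_\tau$ lies between $0$ and $I$, and
$$
\dot Q_n=\mathbb E\,\mathrm{Tr}_n(\Sigma_\tau\Sigma_\tau^\top)\succeq0,\qquad\operatorname{tr}\dot Q_n\le L^2p .
$$
The Poincaré inequality also gives $\mathbb E\|M_\tau^\top M_\tau-Q_n(\tau)\|=O(n^{-1/2})$.

Let $J=n^{-1/2}\mathrm D\Phi(M_\tau)^\top$. By Itô's formula,
$$
\mathbb E f_g(\mathcal A(g))=\int_0^1\mathbb E\,e_\tau\,d\tau,\qquad e_\tau=\langle J,\Sigma_\tau\rangle+\tfrac12\big\langle\Sigma_\tau,\nabla^2f_{g_\tau}(M_\tau)\Sigma_\tau\big\rangle .
$$
The stochastic integrals have mean zero because $M_\tau$ and $\Sigma_\tau$ are bounded.

Put $\hat Q=M_\tau^\top M_\tau$. Differentiating $\langle\Phi(X),\Phi(Y)\rangle=\xi(X^\top Y)$ once in each argument shows that $nJJ^\top-\xi'(\hat Q)\otimes I_n$ has rank at most $p^2$ and bounded norm. In particular, $\|J\|\le C$, and $\mathbb E\,e_\tau^2$ is bounded uniformly in $n$ and $\tau$.

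**The drift.** Fix $\tau\in(0,1)$, $Z\succ0$ and $\delta>0$. Define
$$
S=Z^{-1}+\tau\xi''(\hat Q)[Z]+\delta I,\qquad A=\nabla^2f_{g_\tau}(M_\tau)+S\otimes I_n,\qquad\tilde A=\max(A,\delta),
$$
where the maximum acts on eigenvalues. Completing the square gives
$$
e_\tau\ge-\tfrac12\operatorname{tr}(\tilde A^{-1}JJ^\top)-\frac{L^2}{2n}\operatorname{tr}(\tilde A-A)-\tfrac12\big\langle S,\mathrm{Tr}_n(\Sigma_\tau\Sigma_\tau^\top)\big\rangle .
$$
The function $f_{g_\tau}$ is a model (4) with $\tau\xi$ in place of $\xi$. Apply Lemmas 5(1) and 6 to it, with the test functions $1/\max(x,\delta)$ and $(\delta-x)_+$. In probability,
$$
n^{-1}\mathrm{Tr}_n\tilde A^{-1}\preceq Z+o(1)I,\qquad n^{-1}\operatorname{tr}(\tilde A-A)=o(1).
$$
We take expectations, using the second moment bound on the exceptional event, and replace $\hat Q$ by $Q_n(\tau)$. With $E_n(\tau)=\tau\xi'(Q_n(\tau))$, this gives
$$
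\mathbb E\,e_\tau\ge-\tfrac12\langle Z^{-1},\dot Q_n\rangle-\tfrac12\langle Z,\dot E_n\rangle-\tfrac12\delta L^2p-o(1).
$$

The pairs $(\dot Q_n,\dot E_n)$ lie in a fixed compact set. On this set, finitely many matrices $Z$ suffice to attain the infimum in (6) within $\delta$. Hence $\mathbb E\,e_\tau\ge-\mathsf F(\dot Q_n,\dot E_n)-C\delta-o(1)$ for each fixed $\tau$. Since $\delta$ is arbitrary, dominated convergence gives
$$
\mathbb E f_g(\mathcal A(g))\ge-\int_0^1\mathsf F(\dot Q_n,\dot E_n)\,d\tau-o(1).\tag{15}
$$
By Proposition 4, the integral is at most $\mathrm{ALG}(\xi)$. ∎

### A.10 Proof of Theorem 10

Let $d=20\cdot2^m$ and $\psi(q)=\frac1m\sum_{j=1}^mq^{2^j}$. With $x_1,x_2$ the columns of $X$, take
$$
f(X)=\frac1{\sqrt{4mn}}\sum_{u,w\in\{1,2\}}\sum_{j=1}^m\big\langle G_{uwj},\,x_u^{\otimes d}\otimes x_w^{\otimes2^j}\big\rangle .
$$
Then $\xi(R)=\frac14(R_{11}^d+R_{22}^d)(\psi(R_{11})+\psi(R_{22}))$ and $\xi(I)=1$.

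**Riemannian methods.** By rotation invariance in $\mathbb R^n$, the law of $f(X_K)$ does not depend on $X_0\in\mathrm{St}(2,n)$. We may thus take $X_0=\mathrm{Proj}(W_{-1})$ for one more Gaussian matrix $W_{-1}$, and include all $\sqrt n\,W_k$ in $g$.

For $X\in\mathrm{St}(2,n)$ and $V\in\mathcal T_X$, we have $(X+V)^\top(X+V)\succeq I$. So, with high probability, $\mathrm{Proj}$ is only applied where it is uniformly Lipschitz, and (8) is stable.

Each of the eight signed permutation matrices $O$ acts on $g$ by an isometry $g\mapsto g^O$. This map permutes the tensors so that $f_{g^O}(XO)=f_g(X)$, and it replaces $W_k$ by $W_kO$. Iteration (8) satisfies $\mathcal A(g^O)=\mathcal A(g)O$, and $\mathcal G_n$ can be taken invariant. The Lipschitz extension in A.9 keeps this property if we replace it by the average $\frac18\sum_O\mathcal A(g^O)O^\top$.

It follows that $Q_n(\tau)=O^\top Q_n(\tau)O$ for all $O$, so $Q_n(\tau)=q(\tau)I$. Let $\bar\xi(q)=q^d\psi(q)$, so that $\xi'(qI)=\frac12\bar\xi'(q)I$. The integral in (15) equals
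$$
\sqrt2\int_0^1\Big(\dot q\,\frac{d}{d\tau}\big[\tau\bar\xi'(q)\big]\Big)^{1/2}d\tau\le\sqrt2\int_0^1\sqrt{\bar\xi''(q)}\,dq,
$$
by Proposition 4 for the one-column model $\bar\xi$. The degrees of $\bar\xi$ lie in $[d,1.05d]$, and its coefficients sum to one. Hence $\bar\xi''(q)\le(1.05d)^2q^{d-2}$, and the right side is at most $2.1\sqrt2<3$. The variance bound in A.9 completes the proof of part 1.

**Landing.** For $\Theta\equiv I$, we have $Q(t)=\mathrm{diag}(1,q(t))$, with $q$ increasing from $\frac12$ toward $1$. Along this path,
$$
\mathsf F(\dot Q,\xi''(Q)[\dot Q])=\dot q\,\big(\partial^2\xi/\partial R_{22}^2\big)^{1/2}\ge\tfrac12\dot q\sqrt{\psi''(q)} .
$$
For $k=2^j$ and $q\in[1-\frac1k,1-\frac1{2k}]$, we have $q^{k-2}\ge1/e$, so $\psi''(q)\ge k^2/(2em)$. These $m$ intervals lie in $[\frac12,1)$ and have disjoint interiors. For large $t_1$,
$$
\mathcal I[Q]\ge\frac{\sqrt m}{4\sqrt{2e}}>\frac{\sqrt m}{10},
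$$
and Theorem 8(1) applies. ∎

### A.11 Proof of Theorem 11

The bound for stable algorithms is Theorem 9 for the one-column model $F$ in dimension $np$.

For landing, assume $\varepsilon<1$ and use the schedule $Q=qI$ from A.8, part 3. Its size $a$ does not depend on $n$ or $p$. In this proof, $C$ may depend on $\zeta$, $a$ and $\varepsilon$, but not on $n$ or $p$. On the good event for $F$, the derivatives of $f$ of order $j\le3$ are at most $Cp^{-j/2}$. The Lyapunov equation then gives $\|S(X)\|\le C/\sqrt p$ on $\mathcal D_a$.

Let $\omega=1-\frac{p+1}{2n}$, which is at least $\frac14$ for $n\ge2$, and let $N=\omega np=\dim\mathcal T_X$. Let $\Pi_X$ be the orthogonal projection onto $\mathcal T_X$, and define
$$
s(X)=\sqrt{\omega\,\zeta''(\|X\|^2/p)},\qquad Y=\frac p{s(X)}\,\Pi_X\nabla^2f(X)\Pi_X,\qquad\mathcal S=p\,\Pi_X(S\otimes I_n)\Pi_X .
$$
The space $\mathcal T_X$ is orthogonal to $X$. By the covariance formula of A.6 applied to $F$, for fixed $X$ the operator $Y$ is a GOE matrix on $\mathcal T_X$, with off-diagonal variance $1/N$.

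**A uniform estimate.** Choose a Lipschitz $\varphi\ge0$ supported in $[-3,-2+\varepsilon]$, with integral one against the semicircle law on $[-2,2]$. For $X\in\mathcal D_a$ and symmetric $S$ with $\|S\|\le C/\sqrt p$, set
$$
u(X,S)=N^{-1}\operatorname{tr}\big[\varphi(Y)\,(s(X)Y+\mathcal S)\big].
$$
Note that $\|\mathcal S\|\le C\sqrt N$. By orthogonal invariance, $\mathbb E\varphi(Y)$ is a multiple of $\Pi_X$. Wigner's theorem therefore gives
$$
\mathbb E\,u(X,S)\le-(2-\varepsilon)s(X)+N^{-1}\operatorname{tr}\mathcal S+o(1).
$$
The statistic $u$ is $(C/N)$-Lipschitz in the standard Gaussian entries of $Y$, so a fixed deviation has probability at most $2e^{-cN^2}$. On the good event, $u$ and the bound above are Lipschitz in $(X,S)$, with a constant polynomial in $p$. A net with $\exp(Cnp\log(2p))$ points thus suffices. With high probability, for all such $X$ and $S$,
$$
u(X,S)\le-(2-\varepsilon)s(X)+N^{-1}\operatorname{tr}\mathcal S+\varepsilon.\tag{16}
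$$

**The multiplier.** Let $X$ be an $(\alpha,\delta)$-minimizer with $\|X^\top X-qI\|\le\delta$, and take $S=S(X)$. Then $s(X)Y+\mathcal S=p\,\Pi_XH(X)\Pi_X$. This operator has norm at most $C\sqrt p$, and fewer than $\alpha n$ eigenvalues below $-p\delta$. Hence
$$
u(X,S)\ge-C(p\delta+\alpha).
$$

If $X$ is a multiple of a point $U\in\mathrm{St}(p,n)$, then $\Pi_XV=V-U\,\mathrm{sym}(U^\top V)$. In that case $\mathrm{Tr}_n\Pi_X=(n-\frac{p+1}2)I$, so $N^{-1}\operatorname{tr}\mathcal S=\operatorname{tr}S$. For our $X$, this identity holds up to $C\delta$ times a fixed power of $p$.

Take $\alpha$ to be a small constant, and $\delta$ a small constant divided by a fixed power of $p$. Then (16) yields
$$
\operatorname{tr}S(X)\ge(2-\varepsilon)\sqrt{\omega\,\zeta''(q)}-2\varepsilon .
$$
Thus (3) holds with $v=\dot q\,\big((1-\frac\varepsilon2)\sqrt{\omega\zeta''(q)}-\varepsilon\big)$.

Apply Theorem 2 with the largest admissible $\eta$ and with $\lambda=\eta^{20}$. It gives $K\le Cp^c$, and its failure probability $2Ke^{-\alpha n/16}$ tends to zero because $p\le n$. Also, $f(X_0)\to0$ in probability. Taking $q(0)$ small and $q(t_1)$ close to one, and rescaling $\varepsilon$, completes the proof. ∎
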